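# Asymptotically Optimal Fixed-Width Restructuring of Generic Dense Layers for Parallel Distributed Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When a trained neural network is divided among several workers, the edges between workers have to be served by communication. RePurpose (Abdi et al., 2020) reduces their number by rearranging neurons and pruning weights. In this paper, we determine how much more can be gained if a weight matrix may be replaced by a product of arbitrarily many matrices, while each of the $P$ workers still holds $N/P$ of the $N$ neurons. For $P\ge3$ and a generic real weight matrix, we show that the minimum number of cross-edges is $N(P-1)/2+\Theta(P^2)$. The same formula holds for the number of scalars sent over point-to-point links. For $N\gg P$, this is half the traffic of all-gather and of block Gaussian elimination, and it is attained with $(1+o(1))N^2$ multiplications and no error in exact arithmetic. We also determine, up to constant factors, the extra traffic caused by allowing only $R\ge74P$ rounds. Finally, for Gaussian weights and fixed $P\ge3$, no such product improves on the factor one half as the permitted relative Frobenius error tends to zero, however large $N$ is. In that limit, rearranging and pruning save a vanishing fraction of the traffic.

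## 1 Introduction

Large models are commonly executed by several workers, each responsible for a share of the neurons. For a dense layer with $N$ neurons and $P$ workers, the direct implementation sends every activation to every other worker. This *all-gather* transmits $N(P-1)$ scalars, which feed $(1-1/P)N^2$ cross-edges.

Abdi, Rashidi, Fekri and Krishna [1] proposed to reduce this cost by modifying the trained model. Their method, RePurpose, fixes the number of neurons per worker and then, one layer at a time, permutes the neurons and thresholds the weights. They prove that it solves its penalized layer-wise problem exactly. However, that problem only ranges over single matrices close to a permutation of the original one. It does not tell us how much communication the layer itself requires under the same neuron budget.

Earlier work related to this question falls into three groups:

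- *Lower Bounds for Classical Algorithms*, such as those in [2, 3], concern programs that perform a prescribed collection of multiplications. They do not cover arbitrary refactorizations of the weights.

- *Coded Collectives* send linear combinations of the data. Wang and Raviv [4] apply an arbitrary matrix to distributed data and prove a lower bound by counting coefficients, but their processors may store everything they receive. Coding also halves the load of all-gather on a wireless ring, where a transmission heard by both neighbors is counted once (see [5]). We count each receiver separately.

- *Fixed-Width Factorizations* exchange one dense matrix for many simple ones. Chen et al. [6] use scaled identity plus low-rank factors and count the factors. The work closest to ours is by Laakkonen [7], whose non-local gates in distributed CNOT circuits are rank-one operations between workers over $\mathbb F_2$. His block elimination uses at most $2N(P-1)$ gates on any connected topology, and he proves this order optimal for $P=o(N/\log N)$. For generic real matrices and fully connected workers, block elimination costs $N(P-1)$, the same as all-gather.

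We show that, over the reals and for $P\ge3$, the optimum for a generic matrix is half of this, up to an additive $\Theta(P^2)$. To our knowledge, neither the saving nor its optimality was known.

As an example, consider three workers holding $x_1,x_2,x_3\in\mathbb R^n$, who need the corresponding blocks of $y=Wx$. For generic $W$, the triple $(x_1,x_2,y_1)$ determines $x$. Hence $y_2=U_0x_2+(U_1x_1+L_1y_1)$ for suitable matrices, and the term in parentheses is a single $n$-dimensional message from worker 1. Repeating this around the ring uses $3n$ scalars instead of $6n$. Unfortunately, the scheme is circular: $y_2$ waits for $y_1$, which waits for $y_3$, which waits for $y_2$. Our construction removes the circularity at a cost independent of $n$ and without additional neurons.

We borrow several tools. State-space descriptions of matrices come from the theory of time-varying systems [8], and a version on cycles is studied in [9]. Factoring a system through complementary triangular forms of $K$ and $K-BD^{-1}C$ is due to Bart, Gohberg, Kaashoek and Van Dooren [10] and Bart and Hoogland [11]; we use a periodic version. Invariant subspaces of a product taken around a cycle also appear in interference alignment [12]. Our lower bounds use dimension counting and Warren's sign-pattern method [13].

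### Notations

Each worker holds $n=N/P$ neurons. Matrices are real, and $A_{ij}$ is the $n\times n$ block of $A$ from worker $j$ to worker $i$. A matrix is *local* if it is block diagonal. The mask $M$ is zero on the diagonal blocks and one elsewhere, so $\|M\odot A\|_0$ counts cross-edges. A property is *generic* if it holds outside the zero set of a non-zero polynomial. Logarithms are natural. We write a layer as $y=Wx$, so our $W$ is the transpose of that in [1]. Biases need no communication and are omitted.

## 2 Problem Statement and our Approach

A *restructuring* of $W\in\mathbb R^{N\times N}$ is a factorization $W=A_\ell\cdots A_1$ into any number of $N\times N$ matrices. In other words, it is a stack of linear layers with $n$ neurons per worker. We study

$$\kappa(W)=\min\Big\{\sum_{r=1}^{\ell}\|M\odot A_r\|_0\;:\;\ell\ge1,\ W=A_\ell\cdots A_1\Big\}.$$

This keeps the objective and the neuron budget of [1], but lets the depth grow. The *volume* of a restructuring is $\sum_r\sum_{i\ne j}\operatorname{rank}\,[A_r]_{ij}$.

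**Remark 1.** Remark 1 of [1] suggests counting the non-zero entries, rows, or columns of the off-diagonal blocks. The volume is at most each of these counts, and the number of cross-edges is at least each of them. We bound volume from below and cross-edges from above, so our results cover all three measures.

Our restructurings have a special form. A *round* is a matrix $I+S$, where $S$ has zero diagonal blocks and at most one non-zero block in each block row and block column. Thus every worker sends at most one message and receives at most one. A *schedule* is a product $DG_R\cdots G_1$ of rounds and an invertible local matrix $D$. Let $\mathcal S(m,R)$ be the set of matrices having a schedule of volume at most $m$ with at most $R$ rounds, and let $\overline{\mathcal S}(m,R)$ be its closure.

**Lemma 1.** *A schedule of volume $m$ with $R$ rounds gives a restructuring with $2R+1$ layers and $m$ cross-edges. It can be executed with $m$ transmitted scalars and at most $Nn+2nm$ multiplications, with each worker keeping $n$ values between rounds.*

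A transmitted scalar carries about $2n$ adjustable coefficients: $n$ that the sender uses to form it, and $n$ that the receiver uses to absorb it. All-gather exploits only the second half. Our construction, *HalfRing*, exploits both.

> Express each output through the inputs *and outputs* of the preceding half of a ring of workers. Change the resulting circular system by a low-rank term so that it becomes causal. Choose bases for the messages so that every worker can overwrite its own neurons as it goes. Finally, correct the low-rank error. If $P$ is even, one worker stays outside the ring and exchanges data with it while it runs.

## 3 HalfRing: Restructuring with Half the Communication

A *ring system* of capacity $T$ on $Q\ge3$ workers, indexed modulo $Q$, consists of equations

$$y_i=D_ix_i+C_is_{i-1},\qquad s_i=B_ix_i+K_is_{i-1},\qquad s_i\in\mathbb R^T.\tag{1}$$

It is *well posed* if $I-K_Q\cdots K_1$ is invertible. In that case $x$ determines $s$ and $y$. The *transfer matrix* $x\mapsto y$ depends continuously on the coefficients.

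**Lemma 2.** *For $Q=2k+1$, a generic $Qn\times Qn$ matrix is the transfer matrix of a well-posed ring system of capacity $kn$.*

Fix an even message length $b\ge2$. A *ring round* is a round whose non-zero off-diagonal blocks lie at positions $(i+1,i)$ and have rank at most $b$.

**Lemma 3.** *Let $b\le n$ be even. The transfer matrix of a well-posed ring system of capacity $\tau b$ is a limit of matrices $DG_\tau\cdots G_1+Z$, where $D$ is invertible and local, the $G_t$ are ring rounds, and $\operatorname{rank}Z\le Qb$.*

The cost of correcting $Z$ does not depend on $n$.

**Lemma 4.** *Let $1\le a\le n$ be an integer. If $W\in\overline{\mathcal S}(m,R)$ and $\operatorname{rank}Z\le Pa$, then $W+Z\in\overline{\mathcal S}(m+4P^2a,\,R+7P)$.*

These lemmas suffice for odd $P$. For even $P$, the remaining worker has to deliver a $Qn\times n$ block to the ring. While the ring is running, it can do so by sending only $n/2+b$ scalars to each member.

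**Lemma 5.** *Let $n=2pb$, let $A$ be a product of $p$ ring rounds on $Q\ge3$ workers, and let $X\in\mathbb R^{Qn\times n}$. Then, on $Q+1$ workers,*

$$\begin{pmatrix}A&X\\0&I\end{pmatrix}\in\overline{\mathcal S}\big(Qpb+Q(p+1)b,\;p+Q(p+1)\big).$$

**Theorem 6.** *Let $P\ge3$ and let $b\ge2$ be even. A generic $W$ has a schedule with*

$$\text{volume at most }\ \frac{N(P-1)}2+21P^2b\qquad\text{and at most }\ \frac{3N}{2b}+37P\ \text{ rounds}.$$

*Every $W$ is a limit of matrices with such schedules.*

By Lemma 1, the schedule uses at most $(1+42b/n)N^2$ multiplications. Taking $b\approx\delta n$ gives volume $(1+O(\delta))N(P-1)/2$ in $O(P/\delta)$ rounds, independently of $N$.

**Remark 2.** Applying Theorem 6 to every layer of a network with generic $N\times N$ weights leaves its function unchanged. The theorem is an existence result in exact arithmetic. We do not bound the size of the new weights or their sensitivity to rounding, and we have not optimized the constants.

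## 4 Limits of Restructuring

The lower bounds allow arbitrary permutation matrices $\Pi,\Pi'$ on the outputs and inputs, so they include the rearrangements of [1].

**Theorem 7.** *Let $P\ge2$ and let $W$ be generic.*

1. *Every restructuring of $\Pi W\Pi'$ has volume at least $\dfrac{P(P-1)n^2}{2n-1}$.*
2. *Every schedule for $\Pi W\Pi'$ with at most $R$ rounds has volume at least $\dfrac{N(P-1)}2\Big(1+\dfrac{P-1}{4R}\Big)$.*
3. *If $P=2$, then $\kappa(W)=N$.*

Thus two workers cannot improve on all-gather. For all other $P$, the bounds match in the leading term and in the order of the remainder.

**Corollary 8.** *For $P\ge3$ and generic $W$,*

$$\frac{N(P-1)}2+\frac{P(P-1)}4<\kappa(W)\le\frac{N(P-1)}2+42P^2 .$$

*For $R\ge74P$, the least volume of a schedule with at most $R$ rounds is $N(P-1)/2+\Theta(P^2+NP^2/R)$, with absolute implied constants.*

RePurpose permits an error in the Frobenius norm, about which dimension counting says nothing. We therefore consider independent standard Gaussian weights, for which $\|W\|_F\approx N$.

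**Theorem 9.** *Let $P\ge2$, let $W$ have independent standard Gaussian entries, and let $\lambda=\log(1/\varepsilon)\ge10$. With probability at least $1-e^{-N^2}$, every restructuring of every $\widehat W$ with $\min_{\Pi,\Pi'}\|\widehat W-\Pi W\Pi'\|_F\le\varepsilon N$ has volume greater than*

$$m_*=\frac N2\left(\frac{P\lambda}{\lambda+17\log(P\lambda)}-1\right).$$

Note that $m_*/N$ does not depend on $N$ and tends to $(P-1)/2$ as $\varepsilon\to0$. In contrast, a single matrix, such as the output of RePurpose, remains almost dense.

**Proposition 10.** *Fix $P$ and $\varepsilon>0$, and let $W$ be as in Theorem 9. With probability tending to one as $N\to\infty$, every $\widehat W$ satisfying the same error constraint has $\|M\odot\widehat W\|_0\ge(1-1/P-2\varepsilon^{2/3})N^2$. Its off-diagonal blocks have at least $N(P-1-2P\varepsilon^{2/3})$ non-zero columns in total, and the same bound holds for rows.*

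The table gives the leading terms for Gaussian weights and fixed $P\ge3$, as $N\to\infty$ and then $\varepsilon\to0$.

| Method | Cross-edges | Transmitted scalars |
|---|---|---|
| Original layer, or RePurpose | $(1-1/P)N^2$ | $N(P-1)$ |
| Block Gaussian elimination | $N(P-1)$ | $N(P-1)$ |
| HalfRing | $N(P-1)/2$ | $N(P-1)/2$ |
| Lower bound for all restructurings | $N(P-1)/2$ | $N(P-1)/2$ |

## 5 Conclusion

We determined the communication required by a generic dense layer when its factorization is free and the number of neurons per worker is fixed. With three or more workers and $N\gg P$, asymptotically half of the all-gather traffic can be removed, and no more. The lower bounds concern one layer applied to one input vector. They do not address savings obtained by merging several nonlinear layers or by exploiting the data distribution. Whether the factor one half can be attained with well-conditioned factors remains open.

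## Appendix A. Basic Properties of Schedules

We use the following standard facts [15]. Polynomial images and closures of semialgebraic sets are semialgebraic, and neither operation increases dimension. A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial. Also, to show that a rational function is generically non-zero, it suffices to find one point where it is defined and non-zero.

Conjugating a round by an invertible local matrix preserves the positions and ranks of its off-diagonal blocks. Hence local factors can be moved to any position in a schedule. It follows that volumes and numbers of rounds add under products, and that $\mathcal S(m,R)$ is closed under transposition. The same is true of the closures. Replacing each round $I+S$ by $I+tS$, with $t$ near $1$, shows that the invertible members of $\mathcal S(m,R)$ are dense in $\overline{\mathcal S}(m,R)$. Finally, a schedule on a subset of the neurons extends by the identity at no cost.

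**Proof of Lemma 1.** Consider a round $I+S$. Its non-zero off-diagonal blocks occupy distinct block rows and columns. So there are invertible local $E,F$ for which every block of $ESF$ is in rank normal form $\operatorname{diag}(I_r,0)$. In

$$I+S=E^{-1}(EF+ESF)F^{-1},$$

the outer factors are local and the middle one has $\operatorname{rank}S$ cross-edges. Merging adjacent local factors leaves $2R+1$ layers.

To execute a block of rank $r$, write it as $CB$ with inner dimension $r$. The sender applies $B$ to its state and transmits the $r$ results. The receiver applies $C$ and adds the outcome to its own state. This takes $2nr$ multiplications. The final local matrix takes $Nn$. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Lemma 2

Let $y=Ax$. Suppose that, for every $i$, the submatrix of $A$ with block rows $i-k,\dots,i-1$ and block columns $i+1,\dots,i+k$ is invertible. The indices $i-k,\dots,i+k$ cover all workers, so we can solve for $x_{i+1},\dots,x_{i+k}$ in terms of $x_{i-k},\dots,x_i$ and $y_{i-k},\dots,y_{i-1}$. This gives

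$$y_i=U_{i,0}x_i+\sum_{c=1}^k\big(U_{i,c}x_{i-c}+L_{i,c}y_{i-c}\big),$$

with unique coefficients that are rational in $A$. For $1\le a\le k$, define

$$s_{i,a}=\sum_{c=a}^k\big(U_{i+a,c}\,x_{i+a-c}+L_{i+a,c}\,y_{i+a-c}\big),$$

and let $s_{i,k+1}=0$. Then

$$y_i=U_{i,0}x_i+s_{i-1,1},\qquad s_{i,a}=U_{i+a,a}x_i+L_{i+a,a}y_i+s_{i-1,a+1}.$$

Substituting the first equation into the second gives a ring system with $s_i=(s_{i,1},\dots,s_{i,k})$. If it is well posed, its transfer matrix is $A$.

It remains to satisfy all the invertibility conditions at one point. Take the matrix $y_i=x_{i-k}$. Since $-2k\equiv1\pmod Q$, the submatrices above are identities. All $L_{i,c}$ vanish, so every $K_i$ is the same nilpotent shift and the system is well posed. ∎

### B.2 Proof of Lemma 3

Let $T=\tau b$, and divide $\mathbb R^T$ into $\tau$ blocks of size $b$. Let $J$ have identity blocks on the first block subdiagonal and zeros elsewhere. A substitution $s_i=E_i\tilde s_i$ preserves the transfer matrix and replaces $(B_i,C_i,K_i)$ by $(E_i^{-1}B_i,\;C_iE_{i-1},\;E_i^{-1}K_iE_{i-1})$.

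**Step 1: removing the circularity.** Let $F$ be the first block column of $I_T$, and set

$$H_i=[\,F,\;K_iF,\;K_iK_{i-1}F,\;\dots,\;K_i\cdots K_{i-\tau+2}F\,],$$

which has $\tau$ block columns. If all $K_i=J$, then $H_i=I$. So after an arbitrarily small perturbation of the $K_i$, every $H_i$ is invertible and the system is still well posed.

The first $\tau-1$ block columns of $K_iH_{i-1}$ are the last $\tau-1$ block columns of $H_i$. Hence, after the substitution $s_i=H_i\tilde s_i$, each $K_i$ agrees with $J$ outside its last block column.

Replace every $K_i$ by $J$. The new system is well posed because $J$ is nilpotent. If the last blocks of all $s_i$ vanish in the old solution, that solution also solves the new system. This imposes at most $Qb$ linear conditions on $x$. Therefore the two transfer matrices differ by a matrix of rank at most $Qb$.

It now suffices to show that, for $K_i=J$ and generic $(B_i,C_i,D_i)$, the transfer matrix has the form $DG_\tau\cdots G_1$.

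**Step 2: a general position property.** Define

$$K_i^\times=K_i-B_iD_i^{-1}C_i,\qquad\Phi_i=K_i^\times K_{i-1}^\times\cdots K_{i-Q+1}^\times .$$

We claim that generically all $D_i$ and $K_i^\times$ are invertible, and

$(\ast)$ for all $i$ and $r$, every $r$-dimensional invariant subspace of $\Phi_i$ projects isomorphically onto the first $r$ coordinates.

Let $\Psi=\bigwedge^r\Phi_i$, and let $e$ be the row vector that reads the Plücker coordinate indexed by $\{1,\dots,r\}$. The Plücker vector $v$ of an invariant subspace is an eigenvector of $\Psi$, and $(\ast)$ asks that $ev\ne0$. This holds if the square matrix with rows

$$e,\ e\Psi,\ \dots,\ e\Psi^{\binom Tr-1}\tag{2}$$

is invertible, since an eigenvector with $ev=0$ lies in its kernel. The determinant of (2) is rational in the coefficients, so one example suffices.

Let $\Omega$ be the companion matrix with ones on the subdiagonal and first row chosen so that its eigenvalues are the first $T$ primes. Its eigenvectors are $(\mu^{T-1},\dots,\mu,1)^{\mathsf T}$, where $\mu$ ranges over these primes. The matrix $J-\Omega^b$ vanishes outside its first $b$ rows. Since $b\le n$, we may choose $D_i=I$ and $B_iC_i=J-\Omega^b$. Then $K_i^\times=\Omega^b$ is invertible and $\Phi_i=\Omega^{bQ}$.

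By unique factorization, $\Psi$ has distinct eigenvalues. Its eigenvectors are wedge products of eigenvectors of $\Omega$. On each of them, $e$ is a non-zero multiple of a Vandermonde determinant with distinct nodes. In this eigenbasis, (2) is an invertible Vandermonde matrix times an invertible diagonal matrix. This proves the claim.

**Step 3: choosing bases for the messages.** A real operator in dimension at least two has a two-dimensional invariant subspace. Applying this to successive quotients, and using that $b$ is even, we obtain real $\Phi_0$-invariant subspaces

$$\mathcal F_{0,1}\subset\dots\subset\mathcal F_{0,\tau}=\mathbb R^T,\qquad\dim\mathcal F_{0,t}=tb.$$

Put $\mathcal F_{i,t}=K_i^\times\mathcal F_{i-1,t}$. This is consistent modulo $Q$, because $\Phi_0\mathcal F_{0,t}=\mathcal F_{0,t}$. Moreover, $\mathcal F_{i,t}$ is $\Phi_i$-invariant, because $\Phi_iK_i^\times=K_i^\times\Phi_{i-1}$.

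By $(\ast)$, there is a unique $T\times b$ matrix with columns in $\mathcal F_{i,t}$ whose first $t$ blocks are $0,\dots,0,I_b$. Let it be the $t$-th block column of $E_i$. Then $E_i$ is block unit lower triangular, and its first $t$ block columns span $\mathcal F_{i,t}$.

After the substitution $s_i=E_i\tilde s_i$, each $K_i$ is still strictly block lower triangular, while each $K_i^\times$ is block upper triangular. Write $B_{i,t}$ for the block rows of $B_i$ and $C_{i,u}$ for the block columns of $C_i$. The two triangular forms together give

$$[K_i]_{t,u}=\begin{cases}B_{i,t}D_i^{-1}C_{i,u}&u<t,\\0&u\ge t.\end{cases}\tag{3}$$

**Step 4: running in place.** Let $s_{i,t}$ now denote the $t$-th block of $s_i$, and define

$$h_i^{(t)}=x_i+\sum_{u\le t}D_i^{-1}C_{i,u}\,s_{i-1,u}\in\mathbb R^n.$$

By (1) and (3), $s_{i,t}=B_{i,t}h_i^{(t-1)}$. Therefore

$$h_i^{(0)}=x_i,\qquad h_i^{(t)}=h_i^{(t-1)}+D_i^{-1}C_{i,t}B_{i-1,t}\,h_{i-1}^{(t-1)},\qquad y_i=D_ih_i^{(\tau)}.$$

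These are $\tau$ ring rounds followed by an invertible local matrix. ∎

### B.3 Proof of Lemma 4

By taking limits, we may assume that $W\in\mathcal S(m,R)$ is invertible. Then $W+Z=W(I+UV)$, with $U$ of size $N\times Pa$ and $V$ of size $Pa\times N$. Again by taking limits, it suffices to show that $I+UV\in\mathcal S(4P^2a,7P)$ for generic $U,V$.

Let $z$ consist of the first $a$ coordinates of every worker, and let $w$ consist of the rest. Call $I+S$ a *shear* if $S$ reads only $z$ and writes only $w$, or conversely. Write $S=\sum_{c=0}^{P-1}S_c$, where $S_c$ contains the blocks $(i+c,i)$, with indices modulo $P$. All products $S_cS_{c'}$ vanish, so $I+S=\prod_c(I+S_c)$. The factor $I+S_0$ is invertible and local. Every other factor is a round of volume at most $Pa$. Hence a shear lies in $\mathcal S(P^2a,P)$.

Order the coordinates as $(z,w)$ and write $U=\binom{U_z}{U_w}$. Generically $U_z$ is invertible. The shear $E=\begin{pmatrix}I&0\\U_wU_z^{-1}&I\end{pmatrix}$ satisfies $E^{-1}U=\binom{U_z}{0}$. Thus, for some $H,H'$,

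$$I+UV=E\begin{pmatrix}I&H'\\0&I\end{pmatrix}\begin{pmatrix}H&0\\0&I\end{pmatrix}E^{-1}.$$

Three of these four factors are shears. As $V$ varies, $H$ ranges over all $Pa\times Pa$ matrices, so generically it has a block LDU decomposition with $a\times a$ blocks and an invertible local middle factor.

A block unit lower triangular $L$ is applied by performing

$$z_i\leftarrow z_i+[I-L^{-1}]_{ij}\,z_j\qquad\text{at time }i+j,\quad\text{for all }j<i.$$

Each $z_j$ receives its last update by time $2j-1$, before it is read. So the result $z'$ satisfies $z'=z+(I-L^{-1})z'$, that is, $z'=Lz$. The pairs active at any one time are disjoint. This takes at most $2P$ rounds and volume at most $P^2a/2$. The upper triangular factor is handled by transposition. Adding the costs proves the lemma. ∎

### B.4 Proof of Lemma 5

Let $\rho=pb=n/2$, and let $\iota_i\in\mathbb R^{Qn\times n}$ be the inclusion of the coordinates of worker $i$. Write $A=G_p\cdots G_1$, where

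$$G_t=I+\sum_i\iota_{i+1}C_{i+1,t}B_{i,t}\,\iota_i^{\mathsf T},\qquad C_{i,t}\in\mathbb R^{n\times b},\quad B_{i,t}\in\mathbb R^{b\times n}.$$

By taking limits, we may assume that these coefficients and $X$ are generic. In particular, the $\rho\times n$ matrix $B_i$ obtained by stacking the $B_{i,t}$ has rank $\rho$.

For $t=0,\dots,p$, after $t$ ring rounds, let the outside worker add $X_{i,t}x_{Q+1}$ to the state of each worker $i$, where $\operatorname{rank}X_{i,t}\le b$. With one round per message, this has the stated cost. Writing $G_{>t}=G_p\cdots G_{t+1}$, the resulting upper right block is $\sum_{i,t}G_{>t}\iota_iX_{i,t}$. We show that such sums approximate $X$.

Put $F_{i,t}=G_{>t}\iota_iC_{i,t}$, $F_i=[F_{i,1},\dots,F_{i,p}]$ and $\Gamma_i=[\iota_i,F_{i+1}]$. Since $G_{>t-1}\iota_i=G_{>t}\iota_i+F_{i+1,t}B_{i,t}$, we have

$$G_{>t}\iota_i=\Gamma_i\Lambda_{i,t},\qquad\Lambda_{i,t}=[\,I_n;\ 0;\ \dots;\ 0;\ B_{i,t+1};\ \dots;\ B_{i,p}\,].\tag{4}$$

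Here semicolons denote vertical stacking, and there are $t$ zero blocks. The lemma follows from (4) and two claims.

**Claim 1.** *$X=\sum_i\Gamma_iY_i$ for some $(n+\rho)\times n$ matrices $Y_i$ of rank at most $\rho$.*

Let $H_i$ consist of the last $\rho$ columns of $\iota_i$. The square matrix $[F_1,H_1,\dots,F_Q,H_Q]$ is the identity when all $B_{i,t}=0$ and $[C_{i,1},\dots,C_{i,p}]=[I_\rho;0]$. So it is generically invertible, and

$$X=\sum_i(F_i\xi_i+H_i\omega_i)$$

for $\rho\times n$ matrices $\xi_i,\omega_i$. For generic $X$, each $[\omega_{i-1};\omega_i]$ is invertible. Hence $\xi_i=\alpha_i\omega_i+\beta_i\omega_{i-1}$ for some $\rho\times\rho$ matrices $\alpha_i,\beta_i$, and

$$X=\sum_i\big(H_i+F_i\alpha_i+F_{i+1}\beta_{i+1}\big)\,\omega_i.$$

The columns of $H_i$ and $F_{i+1}$ are columns of $\Gamma_i$. Those of $F_i$ lie in its range by (4). Since $\omega_i$ has $\rho$ rows, the claim follows.

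**Claim 2.** *For each $i$, every $(n+\rho)\times n$ matrix of rank at most $\rho$ is a limit of sums $\sum_{t=0}^p\Lambda_{i,t}X_{i,t}$ with $\operatorname{rank}X_{i,t}\le b$.*

Write the matrix as $Y\omega$, where $Y$ has $\rho+b$ columns. Split $Y=[Y';K]$, where $K$ has $\rho$ rows, and put $K^\times=K-B_iY'$. The linear map $Y\mapsto(K,K^\times)$ is onto because $B_i$ has rank $\rho$. After perturbing $Y$, we may therefore assume that $(K,K^\times)$ is generic. Denote their block rows by $K_u,K_u^\times$ for $1\le u\le p$.

For each $t$, we seek a $(\rho+b)\times b$ matrix $g_t$, with blocks indexed $0,\dots,p$, whose block $t$ is $I_b$ and which satisfies

$$K_ug_t=0\quad(u\le t),\qquad K_u^\times g_t=0\quad(u>t).$$

This is a square linear system for the other $p$ blocks. At $K=[I_\rho,0]$ and $K^\times=[0,I_\rho]$, each of these systems is nonsingular and $g=[g_0,\dots,g_p]$ is the identity. Hence generically $g$ exists and is invertible.

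The equations say exactly that $Yg_t=\Lambda_{i,t}Y'g_t$. If $\eta_t$ is block row $t$ of $g^{-1}\omega$, then

$$Y\omega=\sum_tYg_t\eta_t=\sum_t\Lambda_{i,t}\,(Y'g_t\eta_t),$$

and each $Y'g_t\eta_t$ has rank at most $b$. ∎

### B.5 Proof of Theorem 6

We first show that, if $2b$ divides $n$, every $W$ lies in

$$\overline{\mathcal S}\Big(\tfrac{N(P-1)}2+5P^2b,\ \tfrac{3N}{2b}+9P\Big).\tag{5}$$

*Odd $P=2k+1$.* Apply Lemmas 2 and 3 with $Q=P$ and $\tau=kn/b\le N/(2b)$. The ring rounds have total volume at most $P\tau b=N(P-1)/2$. Lemma 4 with $a=b$ gives (5).

*Even $P$.* Let $Q=P-1=2k+1\ge3$, $n=2pb$ and $\tau=kn/b\ge2p$. Apply Lemmas 2 and 3 to the leading $Qn\times Qn$ submatrix of $W$. Then $W$ is a limit of matrices

$$\begin{pmatrix}A&X\\Y&V\end{pmatrix}+Z,$$

where $\operatorname{rank}Z\le Qb$ and $A$ is a schedule of $\tau$ ring rounds. We may take $A$ invertible. Write $A=A_3A_2A_1$, where $A_1$ and $A_3$ are products of $p$ ring rounds and $A_2$ is a schedule of $\tau-2p$ ring rounds. Then

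$$\begin{pmatrix}A&X\\Y&V\end{pmatrix}=\begin{pmatrix}A_3&0\\Y'&I\end{pmatrix}\begin{pmatrix}A_2&0\\0&V'\end{pmatrix}\begin{pmatrix}A_1&X'\\0&I\end{pmatrix},$$

with $X'=(A_3A_2)^{-1}X$, $Y'=Y(A_2A_1)^{-1}$ and $V'=V-Y'A_2X'$.

Lemma 5 applies to the right factor. It also applies to the transpose of the left factor, with the ring reversed. The product is therefore a limit of schedules of volume at most

$$Q\tau b+2Q(p+1)b=Q(k+1)n+2Qb=\tfrac{N(P-1)}2+2Qb,$$

with at most $\tau+2Q(p+1)\le\frac{3N}{2b}+2P$ rounds. Lemma 4 and $2Q\le P^2$ give (5).

*General $n$.* If $n<2b$, apply Lemma 4 to $I+(W-I)$ with $a=n$. This costs volume at most $8P^2b$ and $7P$ rounds. Otherwise, keep $2b\lfloor n/(2b)\rfloor$ coordinates of each worker, apply (5) to the corresponding principal submatrix, and extend by the identity. The extended matrix differs from $W$ only in fewer than $2Pb$ rows and $2Pb$ columns, so the difference has rank at most $4Pb$. Four applications of Lemma 4 add volume $16P^2b$ and $28P$ rounds.

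Thus the matrices having a schedule as in the theorem are dense. They form a semialgebraic set, so their complement lies in the zero set of a non-zero polynomial. ∎

### B.6 Proofs of Theorem 7 and Corollary 8

Consider a restructuring of volume at most $m$. Adding a small multiple of $I$ to each factor makes its diagonal blocks invertible and leaves the other blocks unchanged. Factor out the local parts, move them to the left, and split each off-diagonal block into rank-one terms. After discarding identity factors and padding with zero terms, the original product is a limit of matrices

$$D\,(I+S_j)\cdots(I+S_1),\qquad S_r=\sum_{a\in\mathcal I_r}u_av_a^{\mathsf T}.\tag{6}$$

Here $D$ is local, $\mathcal I_1,\dots,\mathcal I_j$ partition $\{1,\dots,m\}$ into consecutive non-empty intervals, and each of $u_a,v_a$ is supported on one worker. The intervals and supports form a *pattern*. There are at most $(2P^2)^m$ patterns.

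*Part 1.* The $n\times n$ matrices of rank at most $r$ form a set of dimension $r(2n-r)$. So the closure of the matrices (6) has dimension at most $Pn^2+(2n-1)m$. If this is less than $N^2$, a generic $W$ avoids the closure and its finitely many permuted copies.

*Part 2.* A schedule with at most $R$ rounds has at most $PR$ non-zero off-diagonal blocks. Fix their positions and their ranks $r_e$, with $\sum r_e=m$. By the Cauchy–Schwarz inequality, these schedules form a set of dimension at most

$$Pn^2+\sum_er_e(2n-r_e)\le Pn^2+2nm-\frac{m^2}{PR}.$$

For this to reach $N^2$, we need $m\ge\frac{N(P-1)}2+\frac{m^2}{2NR}$. Substituting $m\ge N(P-1)/2$ on the right gives the stated bound. Schedules violating it have bounded volume. After identity rounds are deleted, they therefore fall into finitely many families, each of dimension less than $N^2$.

*Part 3.* For $P=2$, the identity $[AB]_{21}=A_{21}B_{11}+A_{22}B_{21}$ shows that the rank of block $(2,1)$ is subadditive under products. The same holds for block $(1,2)$. Both ranks are $n$ for generic $W$, so $\kappa(W)\ge2n$. Block LDU decomposition and Lemma 1 attain this value. ∎

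For Corollary 8, note that $n^2/(2n-1)>n/2+1/4$, and take $b=2$ in Theorem 6. For the statement about rounds, let $b$ be the least even integer with $b\ge3N/R$. When $R\ge74P$, Theorem 6 uses at most $R$ rounds and exceeds volume $N(P-1)/2$ by at most $63NP^2/R+42P^2$. By Theorem 7, the excess is at least $\max\{P(P-1)/4,\;N(P-1)^2/(8R)\}$. ∎

### B.7 Proof of Theorem 9

We use Warren's bound [13] in the form given in [14, Corollary 2.1]: if $\nu\ge d$, then $\nu$ real polynomials of degree at most $\Delta$ in $d$ variables take at most $(8e\Delta\nu/d)^d$ sign vectors in $\{-,0,+\}^\nu$.

Assume $m_*\ge0$, since otherwise there is nothing to prove. Let $m=\lfloor m_*\rfloor\le P^2n/2$ and $g=\log(P\lambda)\ge2$. The degree of (6) can grow with $N$, so we first replace it by a parametrization of bounded degree.

**Grouping the factors.** Fix a pattern and let $s=\lceil n/\lambda\rceil$. Scan the factors $I+S_r$ in order. Add a factor to the current group if the group then has at most $s$ rank-one terms, and start a new group otherwise. Each group is a single factor or has at most $s$ terms. Two consecutive groups have more than $s$ terms together, so there are at most $2m/s+1$ groups.

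The product of a group has the form

$$I+\sum_au_av_a^{\mathsf T}+\sum_{a>a'}k_{aa'}\,u_av_{a'}^{\mathsf T}$$

for some scalars $k_{aa'}$, and the last sum is absent for a single factor. Treat these scalars as free variables. There are at most $(s-1)/2\le n/\lambda$ of them per rank-one term. After adding unused variables if necessary, all matrices with this pattern lie in the image of a polynomial map $f$ with

$$d=\big\lfloor(1+1/\lambda)\,n\,(N+2m)\big\rfloor\ \text{ variables},\qquad\deg f\le1+3(2m/s+1)\le4P^2\lambda.$$

By the definition of $m_*$,

$$\max\{Nn,m\}\le d\le\frac{\lambda+1}{\lambda+17g}\,N^2.\tag{7}$$

**Covering the image.** Let $\phi$ be the standard normal distribution function, applied entrywise, and let $q=\lceil1/\varepsilon\rceil$. Round each entry of $\phi(f)$ down to a multiple of $1/q$. The result is determined by the signs of the $N^2(q-1)$ polynomials $f_{\alpha\beta}-\phi^{-1}(c/q)$, where $1\le c<q$ and $f_{\alpha\beta}$ ranges over the entries of $f$. Since $N^2/d\le P$ and $q-1\le e^\lambda$, there are at most $(32eP^3\lambda e^\lambda)^d$ rounded matrices.

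Suppose that $W$ is within $2\varepsilon N$ of a point in the image of $f$. As $\phi$ is $\frac12$-Lipschitz, $\phi(W)$ is within $\varepsilon N+N/q\le2\varepsilon N$ of a rounded matrix. Now $\phi(W)$ is uniform on $[0,1]^{N^2}$, and a ball of radius $2\varepsilon N$ in this dimension has Lebesgue measure at most

$$\big(2\varepsilon\sqrt{2\pi e}\big)^{N^2}\le e^{-(\lambda-3)N^2}.$$

**The union bound.** Permutations within workers can be absorbed into $\widehat W$ without changing the volume. So it suffices to consider at most $P^{2N}\le P^{2d}$ pairs $(\Pi,\Pi')$, and each $\Pi W\Pi'$ has the same law as $W$. There are at most $(2P^2)^d$ patterns.

If the theorem fails for $W$, some such $\Pi W\Pi'$ is within $2\varepsilon N$ of a matrix (6). The probability of this is at most

$$\big(64eP^7\lambda e^{\lambda}\big)^d\,e^{-(\lambda-3)N^2}\le\exp\big((\lambda+7g)d-(\lambda-3)N^2\big).$$

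For $\lambda\ge10$ and $g\ge2$,

$$(\lambda-4)(\lambda+17g)-(\lambda+1)(\lambda+7g)=10g\lambda-5\lambda-75g\ge0.$$

Together with (7), this gives $(\lambda+7g)d\le(\lambda-4)N^2$. Hence the probability is at most $e^{-N^2}$. ∎

### B.8 Proof of Proposition 10

Let $\eta=\varepsilon^{2/3}$. An entry of $W$ has magnitude at most $\eta$ with probability at most $\sqrt{2/\pi}\,\eta$. By the law of large numbers, there are at most $\eta N^2$ such entries with probability tending to one. The error constraint allows at most $\varepsilon^2N^2/\eta^2=\eta N^2$ larger entries to be set to zero. So $\widehat W$ has at most $2\eta N^2$ zeros, whatever the permutations. This gives the first bound. The others follow because a row or column of a block has $n$ entries. ∎

## Appendix C. Extension to Nonlinear and Wider Layers

Inserting activation functions does not help to reproduce a layer exactly.

**Proposition 11.** *Let $W$ be generic, and let all activation functions be continuous, act entrywise, and be continuously differentiable outside a finite set. Suppose that a network with layers $h\mapsto\sigma_r(A_rh+c_r)$, where $A_r\in\mathbb R^{N\times N}$, computes $x\mapsto\sigma(Wx+c)$ on $\mathbb R^N$, with $\sigma$ non-constant. Then it has at least $P(P-1)n^2/(2n-1)$ cross-edges.*

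*Proof.* Since $W$ is invertible, there is an open ball of inputs on which $\sigma'$ exists and is non-zero at every entry of $Wx+c$. Visit the neurons in layer order. If the pre-activation of a neuron leaves the exceptional set somewhere in the ball, shrink the ball so that it avoids that set throughout. Otherwise the pre-activation is constant on the ball, and so is the neuron's output.

On the final ball, the chain rule gives $\Lambda W=\Lambda_\ell A_\ell\cdots\Lambda_1A_1$, where the $\Lambda_r$ are diagonal and $\Lambda$ is diagonal and invertible. Diagonal factors create no cross-edges, so Theorem 7 applies. ∎

The neuron budget is essential. For instance, a two-dimensional partition of $W$ uses $O(N\sqrt P)$ communication, but holds about $N/\sqrt P$ activations per worker. Suppose that each worker may hold $w\ge n$ neurons. The factors are then $Pw\times Pw$, and $W$ must be the submatrix of their product on the first $n$ coordinates of each worker. Let $\kappa_w(W)$ be the least number of cross-edges.

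**Proposition 12.** *If $w\ge n$ divides $N$ and $N/w\ge3$, then for generic $W$,*

$$\frac{N^2}{2w}-\frac N2\le\kappa_w(W)\le\frac{N^2}{2w}+\frac{3N}2+42\,\frac{N^2}{w^2}.$$

*In particular, $\kappa_w(W)=(1+o(1))N^2/(2w)$ along such parameters when $w\to\infty$ and $w=o(N)$.*

*Proof.* In (6), only $N$ rows of $D$ affect the submatrix, and each has $w$ free entries. The dimension count becomes $Nw+(2w-1)m\ge N^2$, which gives the lower bound.

For the upper bound, move the inputs onto $N/w$ workers, apply Corollary 8 there, and move the outputs back. Each move takes at most $N$ cross-edges. ∎
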